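\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Convergence Rates of Semi-supervised Expectation Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sula and Zheng quantified how labeled samples speed up the population Expectation Maximization (EM) algorithm for Gaussian mixtures, exponential family mixtures and the symmetric mixture of two Gaussians. We give short, self-contained proofs of all three of their theorems by computing the error of one EM step exactly. The first two theorems follow from centering the update at the true mean. For the third, the error is a single Gaussian expectation, and applying $\tanh u\leq u$ inside it gives one bound that implies all three stated rates. This argument needs no derivative of the EM map, no concavity and no tail estimate.
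\end{abstract}

\section{Introduction}

The EM algorithm \cite{DLR77} fits a mixture by repeatedly replacing the missing labels with their posterior probabilities. When some labels are observed, less has to be guessed, and the iteration should be faster. Sula and Zheng \cite{SZ22} made this quantitative in three theorems about population EM. Two of them compare a semi-supervised step with an unsupervised one. The third, which takes most of the work, gives explicit convergence rates for two symmetric Gaussians. We prove all three at full strength, with the following simplifications.

\begin{itemize}
\item For Gaussian and exponential family mixtures, we subtract the true mean inside the M-step, which removes the labeled term from the numerator. The Gaussian theorem is then a one-line equality, and the exponential family theorem follows by the mean value theorem. The proofs in \cite{SZ22} start from the same M-step, but pass through a fixed point equation and the ratio of the updated mean to the true mean, which must then be nonzero.

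\item For two symmetric Gaussians, one identity and one pointwise inequality replace the three arguments of \cite{SZ22}. Those arguments use two derivatives of the EM map, a truncation, a contraction theorem from \cite{BWY17} and two-sided Gaussian tail bounds.
\end{itemize}

We next review the closest earlier work. The weighted-average form of the M-step is classical \cite{RW84}, as is the link between the local rate and the fraction of missing information \cite{DLR77}. Li \emph{et al.} \cite{LZW24} studied the effect of labels on the local rate when one component is rare. For two symmetric Gaussians with means $\pm\theta_*$ and no labels, Balakrishnan \emph{et al.} \cite{BWY17} proved local contraction under large separation, and Xu \emph{et al.} \cite{XHM16} proved global convergence. Daskalakis \emph{et al.} \cite[Theorem~1]{DTZ17} obtained the coefficient $e^{-\min(\theta,\theta_*)^2/2}$ at every $\theta>0$, so the exponent $\theta_*^2/2$ below is due to them. They differentiate the EM map in the true parameter and bound the two resulting terms in separate lemmas.

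The shortest earlier route that we know goes through Wu and Zhou \cite[Lemma~3]{WZ21}. One shows that the EM map fixes $\theta_*$, is increasing, is concave on $[0,\infty)$ and has slope at most $e^{-\theta_*^2/2}$ at $\theta_*$, and then compares the map with its tangent. Our proof needs none of these four preliminary facts, since the sign and the size of the error are both read from the identity (\ref{eqn:identity}). The Gaussian change of measure behind that identity is standard; see \cite[Eq.~(5)]{WZ21}, Weinberger and Bresler \cite[Appendix~C]{WB22}, and the related computation in \cite[Lemma~2]{DTZ17}. The simplification comes from applying it to the error itself rather than to a derivative.

\section{Expectation Maximization and Maximum Likelihood}

Let $X\in\{1,\dots,K\}$ be a label and $Y$ an observation. The data are $m$ labeled pairs $(x_j,y_j)$ and $n$ unlabeled observations $y'_i$, all independent. The weights $\pi_k=\mathbb{P}(X=k)>0$ are known.

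\subsection{Maximum Likelihood Estimation}
The goal is to maximize over $\theta$ the log-likelihood
\begin{align*}
\sum_{j=1}^m \log p_{XY}(x_j,y_j;\theta)+\sum_{i=1}^n \log p_Y(y'_i;\theta).
\end{align*}

\subsection{Expectation Maximization}
At the current parameter $\theta$, the E-step computes the posterior $q_k(y;\theta)=p_{X|Y}(k|y;\theta)$. The M-step returns the maximizer over $\vartheta$ of
\begin{align*}
&\sum_{j=1}^m \log p_{XY}(x_j,y_j;\vartheta)\\
&\qquad+\sum_{i=1}^n\sum_{k=1}^K q_k(y'_i;\theta)\log p_{XY}(k,y'_i;\vartheta).
\end{align*}
Population EM keeps the labeled fraction $\gamma=m/(m+n)\in[0,1]$ fixed and replaces sample averages with expectations under the true parameter $\theta_*$. We write $M_\gamma$ for its update, so $M_0$ is the unsupervised update.

\section{Model}

\subsection{Exponential family mixture model}\label{sec:exp}
Let
\begin{align*}
p_{XY}(k,y;\theta)=\pi_k e^{\theta_kT(y)+h(y)-\alpha(\theta_k)},
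\end{align*}
where $T$ is not almost everywhere constant and each $\theta_k$ lies in an open interval on which the log-partition function $\alpha$ is finite. As usual, $\alpha$ is smooth, $\alpha'$ is the mean of $T$, and $\alpha''>0$ is its variance. Thus $g=(\alpha')^{-1}$ is defined on an open interval and has a continuous positive derivative. Put
\begin{align*}
\mu_k=\E[T(Y)|X=k]=\alpha'(\theta_{k*}),\qquad c_k=\E[q_k]>0,
\end{align*}
where $q_k$ abbreviates $q_k(Y;\theta)$.\footnote{The explicit formulas for $q$ in \cite{SZ22} omit the factors $\pi_k$, which cancel when the weights are equal. We use the posterior, as their definition of the E-step and their fixed point equation require. Our proof of Theorem~\ref{thm:gauss} is valid for either choice.} Setting the gradient of the M-step objective to zero gives the $k$th coordinate of the update as $M_{\gamma,k}(\theta)=g(A_{\gamma,k})$, with
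\begin{align}\label{eqn:update}
A_{\gamma,k}=\frac{(1-\gamma)\E[q_kT(Y)]+\gamma\E[\ind_{\{X=k\}}T(Y)]}{(1-\gamma)c_k+\gamma\pi_k}.
\end{align}

\subsection{Gaussian mixture model}\label{sec:gauss}
Here $Y\sim\mathcal{N}(\theta_k,1)$ given $X=k$. This is the case $T(y)=y$ and $\alpha(u)=u^2/2$, so $\mu_k=\theta_{k*}$ and $M_{\gamma,k}(\theta)=A_{\gamma,k}$.

\subsection{Symmetric mixture of two Gaussians}\label{sec:sym}
Now the two means are $-\theta$ and $\theta$ for a scalar $\theta$, and we encode the label as a sign $S\in\{-1,1\}$. With equal weights, the posterior mean of $S$ is $\tanh(\theta Y)$. The population form of the update in \cite{SZ22} is accordingly
\begin{align*}
M_\gamma(\theta)=\gamma\E[SY]+(1-\gamma)\E[Y\tanh(\theta Y)].
\end{align*}
Let $W=SY$, which has law $\mathcal{N}(\theta_*,1)$ whatever the true weights are. Since $y\tanh(\theta y)$ is even in $y$,
\begin{align}\label{eqn:symupdate}
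M_\gamma(\theta)=\gamma\E[W]+(1-\gamma)\E[W\tanh(\theta W)].
\end{align}

\section{Main Results}

The theorems are numbered as in \cite{SZ22}. The contraction coefficient due to the labels is
\begin{align*}
\beta_k=\frac{(1-\gamma)c_k}{(1-\gamma)c_k+\gamma\pi_k}.
\end{align*}
It equals their $c_k/(\frac{\pi_k\gamma}{1-\gamma}+c_k)$ for $\gamma<1$, and it is less than one for $\gamma>0$. Throughout, $Z\sim\mathcal{N}(0,1)$.

\begin{theorem}\label{thm:gauss}
In the Gaussian mixture model of Section~\ref{sec:gauss}, for all $\theta$, $\gamma$ and $k$,
\begin{align*}
M_{\gamma,k}(\theta)-\theta_{k*}=\beta_k\big(M_{0,k}(\theta)-\theta_{k*}\big).
\end{align*}
\end{theorem}

Taking absolute values gives \cite[Theorem~1]{SZ22}, with equality. Their second theorem asserts the same relation approximately near $\theta_*$. We state the approximation precisely.

\begin{theorem}\label{thm:exp}
In the exponential family mixture model of Section~\ref{sec:exp}, for all $\theta$ in a neighborhood of $\theta_*$ and all $\gamma$ and $k$, the update is well defined and
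\begin{align*}
M_{\gamma,k}(\theta)-\theta_{k*}=(1+o(1))\,\beta_k\big(M_{0,k}(\theta)-\theta_{k*}\big),
\end{align*}
where $o(1)\to0$ as $\theta\to\theta_*$, uniformly in $\gamma\in[0,1]$.
\end{theorem}

\begin{theorem}\label{thm:sym}
In the symmetric model of Section~\ref{sec:sym}, population EM converges to $\theta_*$ from every $\theta\geq\theta_*$, and
\begin{align*}
0\leq M_\gamma(\theta)-\theta_*\leq r\,(\theta-\theta_*)
\end{align*}
for all such $\theta$, with the contraction coefficient
\begin{enumerate}
\item $r=(1-\gamma)\dfrac{4}{e^2\theta_*^2}$, if $\theta_*>\dfrac{2}{e}\sqrt{1-\gamma}$;
\item $r=(1-\gamma)e^{-\theta_*^2/2}$, if $\theta_*>0$.
\end{enumerate}
\end{theorem}

Item 1) is the first item of \cite[Theorem~3]{SZ22}. Their other two items assert the coefficient $(1-\gamma)e^{-c\theta_*^2}$, for some constant $c$, in the ranges $\theta>\theta_*>2$ and $\theta-1>\theta_*>\frac12$. Item 2) contains both, with $c=\frac12$.

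\section{Conclusion and Discussion}

In each model, the labeled samples contribute weight to the M-step but no error. This accounts for Theorems~\ref{thm:gauss} and~\ref{thm:exp} and for the factor $1-\gamma$ in Theorem~\ref{thm:sym}. The first two theorems compare single steps, so a convergence rate also requires a bound on the unsupervised error. In the symmetric model, the identity (\ref{eqn:identity}) supplies that bound. The two examples below, which are not used in the proofs, show what else it gives.

\begin{example}[Initialization below $\theta_*$]
Let $0<\theta<\theta_*$. Using $\cosh\geq1$ and $\E[Z\sinh(aZ)]=ae^{a^2/2}$ in (\ref{eqn:identity}), we get
\begin{align*}
0\leq\theta_*-M_\gamma(\theta)\leq(1-\gamma)e^{-\theta(2\theta_*-\theta)/2}(\theta_*-\theta).
\end{align*}
Since $2\theta_*-\theta>\theta$, this and Theorem~\ref{thm:sym} recover the one-dimensional coefficient of \cite{DTZ17} at every $\theta>0$.
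\end{example}

\begin{example}[Unequal weights in the E-step]
Let $\mathbb{P}(S=s)=e^{sb}/(2\cosh b)$, so that the exact posterior mean is $\tanh(\theta Y+b)$. The corresponding EM map need not be concave on $[0,\infty)$, and \cite{WB22} analyzes it by comparison with the case $b=0$. Its error is $(1-\gamma)\E[Y(\tanh(\theta Y+b)-S)]$. The pair $(S,Y)$ has density $\varphi(y)e^{-\theta_*^2/2+s(\theta_*y+b)}/(2\cosh b)$, where $\varphi$ is the density of $Z$. Summing over $s=\pm1$ gives (\ref{eqn:identity}) with $1/\cosh(\theta Z)$ replaced by $1/(\cosh b\,\cosh(\theta Z+b))$. Only the even part of this factor contributes, and that part is
\begin{align*}
\frac{\cosh(\theta Z)}{\cosh^2(\theta Z)+\sinh^2b}\in\Big(0,\frac{1}{\cosh(\theta Z)}\Big].
\end{align*}
Hence Theorem~\ref{thm:sym} holds for this update as well.
\end{example}

\section{Proof of Theorem \ref{thm:gauss}}

Subtract $\mu_k$ from (\ref{eqn:update}). Since $\E[\ind_{\{X=k\}}(T(Y)-\mu_k)]=0$,
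\begin{align}\label{eqn:center}
A_{\gamma,k}-\mu_k=\frac{(1-\gamma)\E[q_k(T(Y)-\mu_k)]}{(1-\gamma)c_k+\gamma\pi_k}=\beta_kd_k,
\end{align}
where $d_k=\E[q_k(T(Y)-\mu_k)]/c_k=A_{0,k}-\mu_k$. For Gaussians, $A_{\gamma,k}=M_{\gamma,k}(\theta)$ and $\mu_k=\theta_{k*}$, so this is the claim. \hfill$\square$

\section{Proof of Theorem \ref{thm:exp}}

At $\theta=\theta_*$ we have $q_k=\mathbb{P}(X=k|Y)$, and therefore $d_k=0$. Since $q_k\in[0,1]$ is continuous in $\theta$ and $T(Y)$ is integrable, dominated convergence gives $d_k\to0$ as $\theta\to\theta_*$. For $\theta$ near $\theta_*$, the segment from $\mu_k$ to $\mu_k+d_k$ thus lies in the domain of $g$. By (\ref{eqn:center}) and the mean value theorem,
\begin{align*}
M_{\gamma,k}(\theta)-\theta_{k*}=g(\mu_k+\beta_kd_k)-g(\mu_k)=g'(\xi_\gamma)\beta_kd_k
\end{align*}
for some $\xi_\gamma$ in that segment. For $\gamma=0$ the right side is $g'(\xi_0)d_k$. The factor in the theorem is therefore $g'(\xi_\gamma)/g'(\xi_0)$. It tends to one uniformly in $\gamma$, because $|\xi_\gamma-\mu_k|\leq|d_k|$ and $g'$ is continuous and positive. \hfill$\square$

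\section{Proof of Theorem \ref{thm:sym}}

Put $\delta=\theta-\theta_*$. Subtract $\theta_*=\E[W]$ from (\ref{eqn:symupdate}) and use $\tanh u-1=-e^{-u}/\cosh u$. For every real $\theta$, this gives
\begin{align}
M_\gamma(\theta)-\theta_*
&=-(1-\gamma)\,\E\left[\frac{We^{-\theta W}}{\cosh(\theta W)}\right]\nonumber\\
&=-(1-\gamma)e^{-\theta_*^2/2}\,\E\left[\frac{Ze^{-\delta Z}}{\cosh(\theta Z)}\right]\nonumber\\
&=(1-\gamma)e^{-\theta_*^2/2}\,\E\left[\frac{Z\sinh(\delta Z)}{\cosh(\theta Z)}\right].\label{eqn:identity}
\end{align}
The second line holds because the density of $W$ is $e^{\theta_*z-\theta_*^2/2}$ times that of $Z$. The third averages over $Z$ and $-Z$.

Now let $\delta\geq0$. The addition formula gives $\cosh(\theta z)\geq\cosh(\delta z)\cosh(\theta_*z)$, so for every real $z$,
\begin{align*}
0\leq\frac{z\sinh(\delta z)}{\cosh(\theta z)}\leq\frac{z\tanh(\delta z)}{\cosh(\theta_*z)}\leq\frac{\delta z^2}{\cosh(\theta_*z)}.
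\end{align*}
Inserting this in (\ref{eqn:identity}) yields
\begin{align}\label{eqn:bound}
0\leq M_\gamma(\theta)-\theta_*\leq(1-\gamma)\,\kappa\,(\theta-\theta_*),
\end{align}
where $\kappa=e^{-\theta_*^2/2}\,\E[Z^2/\cosh(\theta_*Z)]$.

\subsection{Item 1)}
From $\cosh u\geq|u|$, $\theta_*e^{-\theta_*^2/2}\leq e^{-1/2}$ and $\E|Z|=\sqrt{2/\pi}$,
\begin{align*}
\theta_*^2\kappa\leq\theta_*e^{-\theta_*^2/2}\,\E|Z|\leq\sqrt{\frac{2}{\pi e}}<\frac12<\frac{4}{e^2}.
\end{align*}

\subsection{Item 2)}
From $\cosh u\geq1$ and $\E[Z^2]=1$, we get $\kappa\leq e^{-\theta_*^2/2}$.

\medskip
In both items, the condition on $\theta_*$ makes $r<1$. By (\ref{eqn:bound}) the iterates stay in $[\theta_*,\infty)$, so the error after $t$ steps is at most $r^t(\theta-\theta_*)$, which tends to zero. \hfill$\square$

\end{document}
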